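\documentclass[11pt]{article}
\usepackage[letterpaper, text={6.5in, 9.0in}]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\def\real{\mathbb{R}}
\def\indpt{\perp\!\!\!\!\perp}
\def\dl{d_{\mathrm{lin}}}
\def\spn{\operatorname{span}}
\def\KK{\mathbb{K}}
\def\FF{\mathbb{F}}
\def\LL{\mathbb{L}}
\def\cO{\mathcal{O}}
\def\cL{\mathcal{L}}
\def\cE{\mathcal{E}}
\def\cM{\mathcal{M}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\cV{\mathcal{V}}
\def\p{\partial}

\begin{document}

\title{Sufficient Dimension Reduction of Discretely Observed Functional Data Forces a Linear Index Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonlinear sufficient dimension reduction (SDR) replaces a curve by a few features that carry all of its information about a response. We ask how many features are needed when the curve is seen through $N$ noisy measurements, and we prove that the saving offered by nonlinearity disappears. If $k$ locally Lipschitz features of the measurements are sufficient for all large $N$, then the response depends on the curve through at most $k$ \emph{linear} functionals. The theorem covers continuous curves with convex support, a broad class of error laws, and continuous regressions with identifiable finite mixtures, such as $Y=f(X)+e$. A version holds without identifiability. For Gaussian curves and errors the bound is attained. For fully supported curves and errors with tails heavier than Gaussian, even linear models admit no reduction of bounded dimension. For vector predictors with independent normal errors, the lower bound holds for a single observation at almost all error variances. The proof rests on a rigidity theorem for a system of heat equations.

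\bigskip\noindent
{\bf Keywords}: sufficient dimension reduction, functional data, measurement error, central subspace, Pitman--Koopman--Darmois theorem.
\end{abstract}

\section{Introduction}

The purpose of nonlinear functional SDR is to summarize a random curve $X$, without losing information about a response $Y$, by a map $f$ into $\real^d$ with
\begin{equation}\label{latent}
Y\indpt X\mid f(X).
\end{equation}
Its attraction is that $d$ can be far smaller than the size of any linear summary. If $Y=\|X\|^2+e$, one nonlinear feature suffices, whereas no finite set of projections does. What is recorded for a subject, however, is a vector of times $T=(T_1,\dots,T_N)$ and measurements $W_j=X(T_j)+\varepsilon_j$. Every feature that can be computed is a function of $(T,W)$. The practical counterpart of (\ref{latent}) is therefore
\begin{equation}\label{observed}
Y\indpt (T,W)\mid F(T,W).
\end{equation}
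This paper determines when (\ref{observed}) can hold with a number of features that stays bounded as $N$ grows.

Linear SDR \citep{Li1991} was extended to curves by \citet{FerreYao2003} and to sparse observations by \citet{Yao2015}. \citet{Lee2013} and \citet{LiSong2017} formulated the nonlinear problem for vectors and for curves, and \citet{Chen2024} and \citet{Yuan2026} developed neural estimators. \citet{CFY2026}, whose work prompted ours, pass the noisy measurements through a presmoothing encoder and then through a network of fixed output dimension. They bound the excess risk when $N$ grows with the number of subjects. Their target is defined on complete curves, and their bounds do not address whether such an output can be sufficient for the data from which it is computed.

For linear reductions this question has a classical answer. Building on \citet{CarrollLi1992}, \citet{LiYin2007} proved an invariance law: if a vector predictor and its measurement error are normal, the central subspace is unchanged when the predictor is replaced by its best prediction from the measurements. They left nonlinear reductions as an open problem. \citet{Nghiem2023} observed that the linear invariance can fail when the predictor is not normal.

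Our main theorem shows that linear structure is necessary. Let $d_N$ be the least number of locally Lipschitz features that are sufficient for $N$ measurements, and let $\dl$ be the least number of linear functionals that are sufficient for the complete curve. We prove that
\begin{equation}\label{headline}
\limsup_{N\to\infty}d_N\ \ge\ \dl ,
\end{equation}
with equality for Gaussian curves and errors. The dimension $d$ in (\ref{latent}) does not enter. In the example $Y=\|X\|^2+e$, no network of fixed output dimension is sufficient for all large $N$, whatever its encoder, size or training sample. The predictor need not be Gaussian, its paths need only be continuous, and $f$ need not be differentiable.

The result is analogous to the theorem of \citet{Darmois1935}, \citet{Koopman1936} and \citet{Pitman1936}; see also \citet{Barankin1963} and \citet{Hipp1974}. That theorem concerns sufficiency for the whole parameter, which here would be the curve, and it restricts the sampling density. In (\ref{observed}) the curve is integrated out. The likelihood no longer factors over measurements, and the restriction falls on the regression function. A second relative is the use of algebras of differential operators to exclude finite-dimensional recursive filters \citep{Hazewinkel1983}. Our features need not be recursive. The algebraic part of our proof adapts microlocalization \citep{Sato1973}, in the spirit of \citet{Gabber1981}, and the formal reduction of differential systems \citep{Turrittin1955,Levelt1975}. We prove the versions that we need.

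Section 2 defines the two dimensions. Section 3 states the main theorem and the two propositions behind it. Section 4 treats sharpness, heavy-tailed errors and a fixed number of measurements, and Section 5 concludes. All proofs are in the appendices.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2([0,1])$. A set of positive integers is \emph{thin} if the sum of its reciprocals is finite. Thin sets have density zero.

\section{Functional nonlinear SDR from discrete observations}

Let $X$ be a random element of $C[0,1]$, and let $Y$ take values in a complete separable metric space $H_Y$. Write $\varPi(x)$ for the conditional law of $Y$ given $X=x$, and put $\varPi_g(x)=\int g\,d\varPi(x)$ for bounded continuous $g$. The errors $\varepsilon_j$ are i.i.d. with density $\varphi$. The times $T_j$ are i.i.d. with a positive density on $[0,1]$. The errors, the times and the pair $(X,Y)$ are independent.

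\begin{definition}
For $t\in[0,1]^N$ let $W_t=(X(t_j)+\varepsilon_j)_{j\le N}$. The \emph{observed dimension} $d_N$ is the least $m$ such that, for almost every $t$, some locally Lipschitz map $R_t:\real^N\to\real^m$ satisfies $Y\indpt W_t\mid R_t(W_t)$.
\end{definition}

This definition supplies the times free of charge and asks for no regularity in $t$. By Fubini's theorem, any $F$ that satisfies (\ref{observed}) and is locally Lipschitz in $W$ has at least $d_N$ coordinates. This includes every fitted linear smoother followed by a ReLU network, and in particular both architectures of \citet{CFY2026}. Some regularity is unavoidable, because a continuous real function on $\real^N$ can be one-to-one outside a null set \citep{Denny1964}.

\begin{assumption}\label{a_noise}
The density $\varphi$ is positive and continuously differentiable, $\varphi'$ is bounded, and $\log\varphi(u)\ge -C(1+|u|)^C$ for some $C>0$.
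\end{assumption}

\begin{assumption}\label{a_curve}
There is a convex Borel set $H_X\subset C[0,1]$ with $P(X\in H_X)=1$ such that $P(\|X-x\|<\delta)>0$ for all $x\in H_X$ and $\delta>0$. Each $\varPi_g$ is continuous on $H_X$ in the norm $\|\cdot\|$.
\end{assumption}

\begin{assumption}\label{a_resp}
Distinct members of $\{\varPi(x):x\in H_X\}$ are linearly independent.
\end{assumption}

Assumption \ref{a_noise} covers normal, logistic and Student errors. The support condition in Assumption \ref{a_curve} holds for every Gaussian process with continuous paths, and for every law with full support in a Besov ball of continuous functions.

Assumption \ref{a_resp} says that finite mixtures of the conditional laws are identifiable. It holds for $Y=f(X)+e$ in $\real^q$ with any independent error $e$. Indeed, a linear relation among translates of the law of $e$ would give a nontrivial exponential sum that vanishes near the origin. It also holds for normal responses whose mean and covariance depend on $X$ \citep{Yakowitz1968}, and it is preserved by one-to-one transformations of $Y$.

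\begin{definition}
The \emph{linear dimension} $\dl$ is the least $k$ for which there is a linear map $\ell:C[0,1]\to\real^k$ such that, on $H_X$, $\varPi(x)$ depends only on $\ell(x)$. If there is no such $k$, then $\dl=\infty$.
\end{definition}

When $H_X$ is a linear space, $\dl$ is the dimension of the usual central subspace. To see this, note that by continuity $\varPi$ is invariant under translation by the $L_2$ closure of $H_X\cap\ker\ell$ in $H_X$. A closed subspace of codimension at most $k$ is the common kernel of $k$ inner products. Hence
\begin{equation}\label{index}
\varPi(x)=h(\langle b_1,x\rangle,\dots,\langle b_k,x\rangle),\qquad x\in H_X,
\end{equation}
with $b_i\in L_2([0,1])$ and $h$ weakly continuous.

\section{Rigidity of the observed dimension}

\subsection{Main result}

\begin{theorem}\label{main}
For each integer $k\ge0$ there is an integer $K(k)$ with the following property. Suppose that Assumptions \ref{a_noise} and \ref{a_curve} hold and that $\{N:d_N\le k\}$ is not thin. Then there is a linear map $\ell:C[0,1]\to\real^k$ such that
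\begin{equation}\label{fibres}
\dim\spn\{\varPi(x):x\in H_X,\ \ell(x)=z\}\le K(k)\qquad\text{for all }z\in\real^k .
\end{equation}
If Assumption \ref{a_resp} also holds, then $\dl\le k$.
\end{theorem}

Thus, under the three assumptions, $d_N>k$ for every $k<\dl$ and every $N$ outside a thin set depending on $k$. This implies (\ref{headline}). For $Y=\|X\|^2+e$ with $H_X$ infinite-dimensional we have $\dl=\infty$, because $\|x\|^2$ is not constant on any segment. The observed dimension is then unbounded, although (\ref{latent}) holds with $d=1$.

Assumption \ref{a_resp} cannot simply be dropped, since a binary response always has the sufficient feature $P(Y=1\mid W_t)$. Conclusion (\ref{fibres}) shows that all exceptions are of a similar kind. Given $k$ linear indices, the conditional laws of $Y$ span a space of bounded dimension, as they do for a categorical response.

\subsection{From sufficiency to linear structure}

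The proof passes through Gaussian reweightings of the predictor. Fix times $t_1,\dots,t_n$, let $\Theta=\real^n\times(0,\infty)^n$, and define
\begin{equation}\label{Z}
Z_g(p,a)=E\Big[\varPi_g(X)\exp\Big\{\sum_{j=1}^n p_jX(t_j)-\sum_{j=1}^na_jX(t_j)^2\Big\}\Big],\qquad (p,a)\in\Theta .
\end{equation}
We regard $Z=(Z_g)$ as a vector indexed by $g$. Each $Z_g$ is real analytic and, whatever the law of $(X,Y)$, satisfies the heat equations
\begin{equation}\label{heat}
-\p Z_g/\p a_j=\p^2Z_g/\p p_j^2,\qquad j=1,\dots,n .
\end{equation}

\begin{proposition}\label{rank}
Suppose that Assumption \ref{a_noise} holds and that $\{N:d_N\le k\}$ is not thin. Then, for all $n$ and $t_1,\dots,t_n$,
\begin{equation}\label{rk}
\dim\spn\{Z,\p Z/\p p_1,\dots,\p Z/\p p_n\}\le k+1\qquad\text{throughout }\Theta .
\end{equation}
\end{proposition}

So any error law may be replaced by normal errors with freely varying precisions. For fixed $a$, condition (\ref{rk}) says that near a generic point the direction of $Z$ is constant on surfaces of codimension at most $k$. These surfaces could be curved. The next proposition, which is the core of the paper, shows that the equations (\ref{heat}) force a flat structure.

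\begin{proposition}\label{flat}
For each $k$ there is an integer $K(k)$ with the following property. Let $n$ be arbitrary, and let $Z=(Z_g)$ be any family of real analytic functions on $\Theta$ satisfying (\ref{heat}) and (\ref{rk}). Then for almost every $a$ there is a linear subspace $\cE_a\subset\real^n$ of codimension at most $k$ such that
\[
\dim\spn\{Z(p+v,a):v\in\cE_a\}\le K(k)\qquad\text{for all }p\in\real^n .
\]
\end{proposition}

Since $K(k)$ does not depend on $n$, we can let the times fill $[0,1]$ and then let the precisions tend to infinity. The weights in (\ref{Z}) then concentrate at a single curve, and Proposition \ref{flat} becomes (\ref{fibres}).

\section{Sharpness and further results}

\subsection{Gaussian curves and errors}

\begin{theorem}\label{gauss}
Suppose that Assumptions \ref{a_curve} and \ref{a_resp} hold, that $X$ is centered Gaussian with $H_X$ its support in $C[0,1]$, and that the errors are normal. Then $\limsup_N d_N=\dl$. If $\dl=k<\infty$, then $d_N\le k$ for all $N$, with equality outside a thin set. In that case the conditional mean and covariance of the indices in (\ref{index}) give $k(k+3)/2$ features that satisfy (\ref{observed}).
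\end{theorem}

The upper bound is the functional form of the invariance law of \citet{LiYin2007}, and the features are conditional expectation scores as in \citet{Yao2005}. The new assertion is that no nonlinear encoder or network can use fewer than $k$ features outside a thin set of $N$.

\subsection{Heavy-tailed errors}

\begin{theorem}\label{heavy}
Suppose that Assumptions \ref{a_noise}--\ref{a_resp} hold, that $H_X=C[0,1]$, and that $X$ has full support in the supremum norm. Suppose also that $\log\varphi(u)=o(u^2)$ as $|u|\to\infty$. Unless $Y$ is independent of $X$, the set $\{N:d_N\le k\}$ is thin for every $k$.
\end{theorem}

With logistic or Student errors, therefore, even the functional linear model has unbounded observed dimension.

\subsection{A fixed number of measurements}

The same rigidity holds for a vector predictor that is measured once.

\begin{theorem}\label{vector}
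Let $X$ be a random vector in $\real^n$ with convex support $H_X$, let $\varPi$ be weakly continuous on $H_X$, and suppose that Assumption \ref{a_resp} holds. Define $\dl$ using linear maps on $\real^n$. Let $W=X+\varepsilon$, where $\varepsilon\sim N(0,\mathrm{diag}(\sigma_1^2,\dots,\sigma_n^2))$ is independent of $(X,Y)$. For almost every $\sigma\in(0,\infty)^n$, every locally Lipschitz $R$ with $Y\indpt W\mid R(W)$ has at least $\dl$ coordinates.
\end{theorem}

For almost all independent normal errors, this answers the question of \citet{LiYin2007} in the negative: a nonlinear reduction of dimension below $\dl$ has no counterpart for the measurements. The exceptional set is needed. If $X\sim N(0,I_n)$ and $Y=|X|^2+e$, then $|W|^2$ is sufficient when the $\sigma_j$ are equal, by rotation invariance. For almost every $\sigma$, all $n$ coordinates are required.

For curves, a typical regression function permits no reduction at any $N$.

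\begin{proposition}\label{generic}
Suppose that Assumption \ref{a_noise} holds, that $X$ has full support in $C[0,1]$, and that $Y=f(X)+e$ is real with $e$ independent of $X$. For $f$ in a dense $G_\delta$ subset of the Banach space of bounded Lipschitz functions on $L_2([0,1])$, we have $d_N=N$ for all $N$.
\end{proposition}

\section{Conclusion}

Under measurement error, an exactly sufficient reduction of bounded dimension requires a linear index model, apart from the finite-rank alternative (\ref{fibres}). Beyond such models, a network of fixed output dimension is in general an approximation to a sufficient statistic of the data, even with unlimited training. This is compatible with existing risk bounds, because the information lost can tend to zero as $N$ grows. We have not quantified that loss. Our bound $K(k)$ is not explicit, and we do not know whether the thin exceptional sets can be taken to be finite.

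\appendix

\section{Proof of Proposition \ref{rank}}

\begin{lemma}\label{lip}
Let $R:\real^N\to\real^m$ be locally Lipschitz and let $\pi:\real^N\to\real^q$ be continuously differentiable. If $\pi=\Psi\circ R$ almost everywhere for a bounded Borel map $\Psi$, then the Jacobian of $\pi$ has rank at most $m$ everywhere.
\end{lemma}

\begin{proof}
Fix a ball, and let $r\le m$ be the essential maximum on it of the rank of the Jacobian of $R$. We may assume $r<N$. After relabeling, $\omega=dR_1\wedge\dots\wedge dR_r$ is nonzero on a set of positive measure; we take $\omega=1$ if $r=0$. Mollification shows that $d(u\omega)=du\wedge\omega$ as distributions for Lipschitz $u$.

For smooth $h$, the rank bound gives $d(h\circ R)\wedge\omega=0$ almost everywhere, so $(h\circ R)\omega$ is closed. This property is preserved under bounded pointwise limits of $h$, and hence holds for all bounded Borel $h$. Thus $d\pi_i\wedge\omega=0$ almost everywhere. Where $\omega\ne0$, each $d\pi_i$ therefore lies in the span of $dR_1,\dots,dR_r$. So the closed set on which the Jacobian of $\pi$ has rank at most $m$ meets every ball.
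\end{proof}

Put $\lambda=\log\varphi$. Let $\cV$ be the closed span of the constants and the functions $\lambda(w-\cdot)$, $w\in\real$, in the locally uniform topology of $C(\real)$. Define $\cV'\subset\cV$ in the same way from $\lambda'$. The next argument comes from the theory of mean-periodic functions \citep{Schwartz1947}.

\begin{lemma}\label{span}
The space $\cV'$ contains $u\mapsto u$, and $\cV$ also contains $u\mapsto u^2$. If $\lambda(u)=o(u^2)$, then $\cV'=C(\real)$.
\end{lemma}

\begin{proof}
Since $\varphi$ is integrable and Lipschitz, $\lambda$ is bounded above and tends to $-\infty$ at $\pm\infty$. It is also a tempered distribution. Let $\nu\ne0$ be a compactly supported signed measure that annihilates $\cV'$. Then $\lambda*\nu$ is constant. The Fourier transform $\hat\nu$ is entire, so it has no zero in some punctured interval $0<|\omega|<\delta$, and $\hat\lambda$ vanishes there.

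Choose a Schwartz probability density $\rho$ with $\hat\rho$ supported in $(-\delta,\delta)$. Then $P=\lambda*\rho$ is a polynomial. By Fatou's lemma it tends to $-\infty$ at both ends, so its degree is at least two. Since $P'*\nu=0$, the measure $\nu$ annihilates all polynomials of degree at most one. If $\nu$ annihilates $\cV$, then $P*\nu=0$, and $\nu$ annihilates all polynomials of degree at most two. If $\lambda(u)=o(u^2)$, then $P(u)=o(u^2)$, so no such $\nu$ exists. The Hahn--Banach theorem gives the three claims.
\end{proof}

\begin{proof}[Proof of Proposition \ref{rank}]
For a list $D=((t_j,w_j))_{j\le N}$, put $L_D(x)=\prod_j\varphi(w_j-x(t_j))$. Then
\[
E\{g(Y)\mid W_t=w\}=E\{\varPi_g(X)L_D(X)\}/E\{L_D(X)\}.
\]
Suppose that $d_N\le k<N$. Lemma \ref{lip} and the quotient rule show that the $k+2$ vectors
\begin{equation}\label{vectors}
\big(E\{\varPi_g(X)L_D(X)\}\big)_g,\qquad \big(E\{\varPi_g(X)\p_{w_j}L_D(X)\}\big)_g,\quad j=1,\dots,k+1,
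\end{equation}
are linearly dependent for almost every $t$ and all $w$. By continuity this holds for all $t$.

Let $X_0,\dots,X_{k+1}$ be independent copies of $X$. We use Andr\'eief's identity
\[
(k+2)!\,\det\big(E\{A_i(X)B_j(X)\}\big)=E\{\det(A_i(X_l))\det(B_j(X_l))\},
\]
with all indices in $\{0,\dots,k+1\}$. Fix $g_0,\dots,g_{k+1}$ and times $s_1,\dots,s_{k+1}$. Put $G=\det(\varPi_{g_i}(X_l))$ and $\mathbf L_D=\prod_lL_D(X_l)$. Let $U(u_1,\dots,u_{k+1})$ be the determinant whose $l$th column is
\[
\big(1,u_1(X_l(s_1)),\dots,u_{k+1}(X_l(s_{k+1}))\big).
\]
For $D_0=((s_j,w_j))_{j\le k+1}$, the variable
\[
\Delta=G\,U\big(\lambda'(w_1-\cdot),\dots,\lambda'(w_{k+1}-\cdot)\big)\,\mathbf L_{D_0}
\]
is bounded, because $\lambda'\varphi=\varphi'$. The dependence of (\ref{vectors}) gives $E(\Delta\mathbf L_D)=0$ whenever $d_{k+1+|D|}\le k$.

Take any list $D$ and append $m$ copies of the observation $(0,0)$. With $A=\mathbf L_{(0,0)}/(\sup\varphi)^{k+2}\in(0,1]$, we obtain $E(\Delta\mathbf L_DA^m)=0$ for a set of $m$ that is not thin. By the M\"untz--Sz\'asz theorem, these powers span a dense subspace of the continuous functions on $[0,1]$ that vanish at $0$. Dominated convergence then gives $E(\Delta\mathbf L_D)=0$. The variables $\mathbf L_D$ are bounded and closed under products, so the monotone class theorem yields
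\[
E(\Delta\mid\cS)=0,\qquad \cS=\sigma\Big\{\sum_l\lambda(w-X_l(t)):t\in[0,1],\ w\in\real\Big\}.
\]

For $u\in\cV$, the sum $\sum_lu(X_l(t))$ is $\cS$-measurable. By Lemma \ref{span}, so are $\sum_lX_l(t)$ and $\sum_lX_l(t)^2$. Let $B$ be a bounded $\cS$-measurable variable that vanishes when $\sum_{j,l}X_l(s_j)^2$ exceeds some constant $c$. Then $B/\mathbf L_{D_0}$ is bounded and $\cS$-measurable, so $E(\Delta B/\mathbf L_{D_0})=0$ for all $w_1,\dots,w_{k+1}$. Multilinearity and uniform approximation on $[-\sqrt c,\sqrt c]$ give
\begin{equation}\label{replica}
E\{G\,U(u_1,\dots,u_{k+1})\,B\}=0\qquad\text{for all }u_j\in\cV' .
\end{equation}

Take each $u_j$ to be the identity, and take the $s_j$ among $t_1,\dots,t_n$. Let $B$ be the product over $l$ of the exponential weights in (\ref{Z}), truncated at level $c$, and let $c\to\infty$. By Andr\'eief's identity, $Z$ and any $k+1$ of its first $p$-derivatives are linearly dependent. Since $Z\ne0$, this is (\ref{rk}).
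\end{proof}

\section{Proof of Proposition \ref{flat}}

\subsection{An algebraic lemma}

Let $\KK$ be a field of characteristic zero with commuting derivations $\p_1,\dots,\p_n,\p'_1,\dots,\p'_n$. A \emph{module} is a $\KK$-vector space with commuting additive operators that satisfy the Leibniz rule and are denoted by the same symbols. We write $\nabla$ for any of these $2n$ operators.

For $v\in\KK^n$ put $\p_v=\sum_jv_j\p_j$. Let $\Lambda(M)$ be the set of $v$ such that every element of the module $M$ lies in a finite-dimensional $\p_v$-stable subspace. Equivalently, every element is annihilated by a nonzero polynomial in $\p_v$. Hence $\Lambda(M)=\Lambda(M')\cap\Lambda(M/M')$ for each submodule $M'$.

For a finite-dimensional subspace $V$, put $V_0=V$ and $V_{m+1}=V_m+\sum_j\p_jV_m$. The identity $\p_v\p_j=\p_j\p_v-\p_{\p_jv}$ shows that
\begin{equation}\label{stable}
\p_vV\subset V\quad\Longrightarrow\quad\p_vV_m\subset V_m\ \text{ for all }m .
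\end{equation}

\begin{lemma}\label{alg}
Suppose that $\cM$ is generated by an element $Z$ with $\p'_jZ=\p_j^2Z$ for all $j$. Then $\Lambda(\cM)$ is a linear subspace of $\KK^n$ that is stable under each $\p_i$, acting coordinatewise.
\end{lemma}

The idea is to attach to $\cM$ finitely many vectors $(\xi_1,\dots,\xi_n)$ of formal series, which act as approximate eigenvalues of the $\p_j$. We show that $v\in\Lambda(\cM)$ exactly when each $\sum_jv_j\xi_j$ has no pole. The heat equations force the polar parts of the $\xi_j$ to be annihilated by every $\p_i$.

\begin{proof}
\emph{Step 1: reduction to torsion-free modules.}
Filter $\cM$ by
\[
F_m=\spn\{\p'^{\alpha}\p^{\epsilon}Z:|\alpha|\le m,\ \epsilon\in\{0,1\}^n\}.
\]
The heat equations give $\nabla F_m\subset F_{m+1}$, and the $F_m$ exhaust $\cM$. The graded module is finitely generated over the polynomial ring in the symbols of the $\p'_j$. Every subquotient $M$ inherits a filtration with these properties.

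Let $d$ be the Krull dimension of the graded module of $M$. By Noether normalization, that module is finite over the symbols of $d$ linear combinations $D_1,\dots,D_d$ of the $\p'_j$. The coefficients can be taken rational, since $\mathbb Q$ is infinite. Let $\cR=\KK\langle D_1,\dots,D_d\rangle$ be the ring of formal differential operators. It is a left and right Noetherian domain, filtered by order. There are $w_i\in M$ and integers $m_i$, finite in number, such that
\begin{equation}\label{gens}
F_mM=\sum_i\cR_{m-m_i}w_i\qquad\text{for all }m.
\end{equation}

The $\cR$-torsion elements form a submodule, because $Qw=0$ implies $Q\nabla w=-(\nabla Q)w$. Its graded module is torsion over the symbols of $\cR$, so it has dimension less than $d$ or is zero. By induction on $d$, $\cM$ has a finite chain of submodules in which each factor is torsion-free and satisfies (\ref{gens}) for some such $\cR$. It suffices to prove the conclusion for one such factor $M$.

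We shall use an $\cR$-linear embedding $\iota:M\to\cR^s$. To obtain it, embed $M$ in a finite-dimensional space over the skew field of fractions of $\cR$, and clear the right denominators of the $w_i$.

\medskip
\emph{Step 2: a field of symbols.}
Let $\LL$ be an algebraic closure of $\KK(y_1,\dots,y_d)$. Extend each $\nabla$ to $\LL$ by $\nabla y_l=0$; it commutes with the derivations $\p/\p y_l$. For an integer $q\ge1$, let $\FF=\LL((\theta^{-1/q}))$ with the associative symbol product
\[
fg=\sum_{\alpha}\frac{\theta^{-2|\alpha|}}{\alpha!}\,(\p_y^\alpha f)\cdot(D^\alpha g).
\]
Here the dot is the ordinary product of series, and derivations act on coefficients. Write $\deg f$ for the leading exponent of $\theta$. Leading terms multiply, $\theta^{1/q}$ is central, and
\begin{equation}\label{comm}
\deg[f,g]\le\deg f+\deg g-2,\qquad \deg\nabla f\le\deg f .
\end{equation}
Thus $\FF$ is a complete discretely valued skew field, with valuation ring $\cO=\{f:\deg f\le0\}\supset\KK$, and each $\nabla$ is a derivation of $\FF$. The map $D_l\mapsto\theta^2y_l$ embeds $\cR$ in $\FF$ and sends operators of order $m$ to series of degree $2m$.

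The space $\widehat M=\FF\otimes_{\cR}M$ is finite-dimensional over $\FF$, and each $\nabla$ acts on it by the Leibniz rule. A \emph{lattice} is a finitely generated spanning $\cO$-submodule $\cL$. It defines a degree on vectors, $\deg w=\min\{\gamma:w\in\theta^\gamma\cL\}$. The degrees defined by two lattices differ by a bounded amount. By (\ref{gens}), the lattice $\cL_0=\sum_i\cO\theta^{-2m_i}w_i$ satisfies $\nabla\cL_0\subset\theta^2\cL_0$. Subquotients inherit such a lattice.

Choose $q$ to maximize the length of a composition series of $\widehat M$ under the $2n$ operators. The factors then remain simple when $q$ is replaced by a multiple, which we do freely. Fix one simple factor $S$.

\medskip
\emph{Step 3: approximate eigenvalues.}
We claim that there are $\xi_\nabla\in\FF$ of degree at most $2$, and a lattice of $S$ that is preserved by all the operators $\nabla-\xi_\nabla$. Scalars act by left multiplication. If $\deg\xi\le2$ and $T=\nabla-\xi$, then (\ref{comm}) gives
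\begin{equation}\label{twist}
\deg[T,f]\le\deg f\qquad\text{for all }f\in\FF.
\end{equation}

(a) Fix one $\nabla$. Take a nonzero quotient $S'$ of $S$ under $\nabla$ alone that is generated by one element $w$. Then $S'=\FF\langle\nabla\rangle/\FF\langle\nabla\rangle L$ for a monic polynomial $L$ of positive order. We find $\xi$ of degree at most $2$ such that, on writing $L=\sum_il_iT^i$ with $T=\nabla-\xi$,
\begin{equation}\label{stop}
\max_{i\ge1}\deg l_i\ge\deg l_0 .
\end{equation}
Start from $\xi=0$. If (\ref{stop}) fails, put $\mu=\min_{i\ge1}(\deg l_0-\deg l_i)/i>0$. At the first step $\mu\le2$, since otherwise $w=-l_0^{-1}\sum_{i\ge1}l_i\nabla^iw$ would have degree less than $\deg w$.

Give $T$ the weight $\mu$. By (\ref{twist}), initial forms for this weight commute. The initial form of $L$ is $\theta^{\deg l_0}P(\theta^{-\mu}T)$, where $P\in\LL[z]$ has degree $i_1\ge1$ and $P(0)\ne0$. Choose a root $c$ of $P$, of multiplicity $i_2\le i_1$, and add $c\theta^\mu$ to $\xi$. The new coefficients satisfy
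\[
\deg l_i+i\mu\le\deg l_{i_2}+i_2\mu,\qquad\text{strictly for }i<i_2 .
\]
If (\ref{stop}) still fails, the next value of $\mu$ is therefore smaller, and the next value of $i_1$ is at most $i_2$.

If the process never stopped, we would eventually have $i_1=i_2$ at every step. Then $P$ is a multiple of $(z-c)^{i_1}$, whose linear coefficient is nonzero. So $\mu=\deg l_0-\deg l_1$ lies in $q^{-1}\mathbb Z$, and $q$ no longer needs to increase. A positive sequence in $q^{-1}\mathbb Z$ cannot decrease forever. Hence (\ref{stop}) is reached.

(b) Now give $T$ the weight $0$. Up to powers of $\theta$, initial forms lie in a skew polynomial ring in $T$ over $\LL$, where orders add under multiplication. By (\ref{stop}), no left multiple of $L$ has initial form $1$. So $w\notin\theta^{-1}\cO\langle T\rangle w$, and $\cO\langle T\rangle w$ is a proper $T$-stable spanning $\cO$-submodule of $S'$.

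Let $\mathcal P$ be the family of all $T$-stable spanning $\cO$-submodules of $S$. It is closed under finite intersections and under multiplication by powers of $\theta$, and it has a proper member. Its intersection is therefore a proper $\FF$-subspace $S_0$.

Let $\widetilde\nabla$ be any of the $2n$ operators. The commutator $[T,\widetilde\nabla]=\widetilde\nabla\xi$ is a scalar of degree at most $2$. So, for $\cL\in\mathcal P$, the set $\{w\in\cL:\widetilde\nabla w\in\theta^2\cL\}$ also belongs to $\mathcal P$. It follows that $\widetilde\nabla S_0\subset S_0$, and simplicity gives $S_0=0$.

Choose $\cL\in\mathcal P$ whose largest $\FF$-subspace has minimal dimension. That subspace lies in every member of $\mathcal P$, so it is zero. Thus $\cL$ defines a norm on $S$. All norms on a finite-dimensional space over a complete valued skew field are equivalent, so $\cL$ is a lattice. We have shown that each $T=\nabla-\xi_\nabla$ preserves some lattice.

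(c) For two such operators $T=\nabla-\xi$ and $\widetilde T=\widetilde\nabla-\tilde\xi$, the commutator is the scalar $c=\widetilde\nabla\xi-\nabla\tilde\xi+[\xi,\tilde\xi]$. We show that $c\in\cO$ by a variant of the argument of \citet{Wielandt1949}. Measure degrees by a $\widetilde T$-stable lattice. All powers of $T$ raise degrees by at most a constant $C$. Hence $(\operatorname{ad}T)^m(\widetilde T^m)$ raises them by at most $2C$.

By the Leibniz rule, this operator equals $m!\,c^m$ plus a sum of products of copies of $\widetilde T$ and at most $m-1$ scalars. By (\ref{twist}), each of those scalars has degree at most $\deg c$. If $\deg c>0$, the operator thus raises degrees by exactly $m\deg c$, which is impossible for large $m$. Therefore
\begin{equation}\label{compat}
\widetilde\nabla\xi_\nabla-\nabla\xi_{\widetilde\nabla}+[\xi_\nabla,\xi_{\widetilde\nabla}]\in\cO .
\end{equation}

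Number the operators $\nabla-\xi_\nabla$ as $T_1,\dots,T_{2n}$, and take any lattice $\cL$. The module $\sum_\alpha\cO\,T_1^{\alpha_1}\cdots T_{2n}^{\alpha_{2n}}\cL$ is bounded, so it is a lattice. By (\ref{twist}) and (\ref{compat}) the products can be reordered with coefficients in $\cO$, so it is preserved by every $T_i$. This proves the claim. From now on we measure degrees on $S$ by this lattice, and write
\[
\xi_j=\xi_{\p_j},\qquad\beta_j=\xi_{\p'_j},\qquad\gamma_j=\max(\deg\xi_j,0).
\]

\medskip
\emph{Step 4: the heat equations.}
We first show that
\begin{equation}\label{disp}
\deg(\beta_j-\xi_j^2)\le\gamma_j .
\end{equation}
Fix $j$, and put $\p=\p_j$ and $\mathsf H=\p'_j-\p^2$. Let $A$ be $\KK$ or $\cO$. Call a finitely generated $A$-submodule $V$ \emph{admissible} if $\mathsf HV\subset V+\p V$. Call a module \emph{tame} if each finite subset lies in an admissible $V$. The formula
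\[
\mathsf H(fw)=f\mathsf Hw+(\mathsf Hf)w-2(\p f)\p w
\]
shows that admissibility can be checked on generators. Hence $\cM=\bigcup_m(\KK Z)_m$ is tame over $\KK$, and tameness of $M$ over $\KK$ implies tameness of $\widehat M$ over $\cO$.

Tameness clearly passes to quotients. To see that it passes to a submodule $M'$, take an admissible $V$ and put $V^{(m)}=\sum_{i\le m}\p^iV$. Then $\mathsf HV^{(m)}\subset V^{(m+1)}$. The associated graded module is finitely generated over the Noetherian ring $A[z]$, where $z$ acts as $\p$. So the modules $U^{(m)}=V^{(m)}\cap M'$ satisfy $U^{(m+1)}=U^{(m)}+\p U^{(m)}$ for large $m$, and they are then admissible.

Thus $S$ is tame. For $0\ne w\in S$ we have $\mathsf H^mw\in V^{(m)}$ for some admissible $V$, so $\deg\mathsf H^mw\le C+m\gamma_j$. On the other hand, $\mathsf H$ differs from the scalar $\beta_j-\xi_j^2$ by an operator that raises degrees by at most $\gamma_j$. If (\ref{disp}) failed, $\mathsf H$ would raise all degrees by exactly $\deg(\beta_j-\xi_j^2)>\gamma_j$. This proves (\ref{disp}). Since $\deg\beta_j\le2$, it follows that $\gamma_j\le1$.

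We now deduce that
\begin{equation}\label{const}
\p_i\xi_j\in\cO\qquad\text{for all }i,j .
\end{equation}
By (\ref{comm}) and $\gamma_i,\gamma_j\le1$, we have $[\xi_i,\xi_j]\in\cO$. So (\ref{compat}) gives $\p_i\xi_j-\p_j\xi_i\in\cO$, and it suffices to show that $\p_j\xi_i\in\cO$ when $\gamma_j\le\gamma_i$. This is clear if $\gamma_i=0$.

Otherwise apply (\ref{compat}) to $\p_j$ and $\p'_i$. We have $\deg\p'_i\xi_j\le\gamma_j$ and $\deg[\xi_j,\beta_i]\le\gamma_j+2\gamma_i-2\le\gamma_j$. Hence $\deg\p_j\beta_i\le\gamma_j$, and (\ref{disp}) gives $\deg\p_j(\xi_i^2)\le\gamma_i$. But $\p_j(\xi_i^2)=\xi_i\,\p_j\xi_i+(\p_j\xi_i)\xi_i$ has degree $\gamma_i+\deg\p_j\xi_i$, because leading coefficients commute. This proves (\ref{const}).

\medskip
\emph{Step 5: identification of $\Lambda(M)$.}
Put $\xi_v=\sum_jv_j\xi_j$. The set $\{v\in\KK^n:\xi_v\in\cO\}$ is a subspace, and by (\ref{const}) it is stable under each $\p_i$. It remains to show that $v\in\Lambda(M)$ if and only if $\xi_v\in\cO$ for every factor $S$.

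Suppose that $v\in\Lambda(M)$, and choose a finite-dimensional $\p_v$-stable space $V\subset M$ containing the $w_i$. Since $\p_j\cL_0\subset\theta^2\cL_0$, the module $\cL=\sum_m\theta^{-2m}\cO V_m$ is a lattice of $\widehat M$. We have
\[
\p_v(fw)=(\p_vf)w+f\p_vw+\sum_j[v_j,f]\,\p_jw .
\]
Together with (\ref{stable}) and (\ref{comm}), this shows that $\p_v$ preserves $\cL$. It therefore preserves a lattice of each $S$. If $\deg\xi_v>0$, then $\p_v$ would raise all degrees on $S$ by exactly $\deg\xi_v$, which is impossible.

Conversely, suppose that $\xi_v\in\cO$ for every factor. Lift bases of the lattices of Step 3 to $\widehat M$. Multiply those of the $i$th factor, counted from the bottom, by $\theta^{-Ci}$. For large $C$, all entries of the $\p_j$ outside the diagonal blocks lie in $\cO$. The resulting lattice $\cL$ is then preserved by $\p_v$. Consequently the spaces $\{w\in M:1\otimes w\in\theta^m\cL\}$ are $\p_v$-stable, and they exhaust $M$.

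The embedding $\iota$ extends to an $\FF$-linear map $\widehat M\to\FF^s$, which sends lattices to sets of bounded degree. So $\iota$ maps each of these spaces into the $s$-tuples of operators of bounded order. Each space is therefore finite-dimensional over $\KK$, and $v\in\Lambda(M)$.
\end{proof}

\subsection{A bound that does not depend on $n$}

\begin{proof}[Proof of Proposition \ref{flat}]
For any system $(\KK,\cM,Z)$ as in Lemma \ref{alg}, put $\Lambda_0=\{v:\p_vZ\in\KK Z\}$. Let $\Lambda_*$ be the smallest subspace that contains $\Lambda_0$ and is stable under all $\p_i$. By (\ref{stable}), $\Lambda_0\subset\Lambda(\cM)$. By Lemma \ref{alg}, $\Lambda_*\subset\Lambda(\cM)$.

\emph{Fixed $n$.} We claim that there is an integer $b(n)\ge1$ such that $Z,\p_vZ,\dots,\p_v^{b(n)}Z$ are linearly dependent for every system and every $v\in\Lambda_*$. Otherwise, for each $b$, choose a system and a vector $v\in\Lambda_*$ for which the first $b+1$ of these elements are independent. Take their ultraproduct along a nonprincipal ultrafilter.

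An increasing chain of subspaces of $\KK^n$ has at most $n$ strict steps. So membership of $\Lambda_*$ means being a linear combination of $n$ vectors $\p^\alpha u$ with $u\in\Lambda_0$ and $|\alpha|\le n$. This property passes to the ultraproduct. Applied to the submodule generated there by $Z$, the inclusion $\Lambda_*\subset\Lambda(\cM)$ gives a linear relation of some finite order. By \L o\'s's theorem, a relation of that order holds for infinitely many $b$. This is a contradiction.

\emph{Fixed $k$.} Suppose that $\Lambda_0$ has codimension at most $k$. Choose an index set $I$ with $|I|\le k$ and $\KK^n=\Lambda_0\oplus\KK^I$. For $i\notin I$, let $u_i\in\Lambda_0$ be the vector that differs from the $i$th unit vector by an element of $\KK^I$. Then $\Lambda_*=\Lambda_0\oplus\Lambda'$, where $\Lambda'$ is the smallest stable subspace of $\KK^I$ that contains all $\p_ju_i$.

A basis of $\Lambda'$ is obtained in at most $k$ steps, each of which adjoins some $\p_ju_i$ or some $\p_j$ of an earlier vector. Only $I$ and at most $2k$ further indices occur. Restrict the system to the derivations with these indices. We see that, with $b=\max_{n\le3k}b(n)$, the element $\p_v^bZ$ lies in the span of $Z,\dots,\p_v^{b-1}Z$ for every $v\in\Lambda'$.

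The reduced echelon basis of a stable subspace is annihilated by all $\p_i$, since its derivatives lie in the subspace and have zero pivot entries. Let $\eta_1,\dots,\eta_r$, with $r\le k$, be this basis for $\Lambda'$. The operators $\p_{\eta_l}$ commute. Hence
\[
U=\spn\{\p_{\eta_1}^{\alpha_1}\cdots\p_{\eta_r}^{\alpha_r}Z:\alpha_l\ge0\}
\]
is spanned by the terms with all $\alpha_l<b$, and has dimension at most $K(k)=b^k$. For $v\in\Lambda_*$ we have $\p_vZ\in U$ and $\p_v\p_{\eta_l}=\p_{\eta_l}\p_v-\p_{v'}$, where $v'=\p_{\eta_l}v\in\Lambda_*$. Induction on $|\alpha|$ shows that $U$ is stable under $\p_v$ for all $v\in\Lambda_*$.

\emph{Return to functions.} Let $\KK$ be the field of fractions of the real analytic functions on $\Theta$. Put $\p_j=\p/\p p_j$ and $\p'_j=-\p/\p a_j$, and let $\cM$ be generated by the vector $Z=(Z_g)$. We may assume $Z\ne0$. By (\ref{rk}), $\Lambda_0$ has codimension at most $k$.

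The entries of the reduced echelon basis of $\Lambda_*$ do not depend on $p$. For almost every $a$, their denominators do not vanish identically in $p$. This basis then spans a real subspace $\cE_a$ of codimension at most $k$.

All iterated derivatives of $Z$ along the basis lie in $U$, so all their minors of order $K(k)+1$ vanish. By continuity, at every $p$, the derivatives of $Z(\cdot,a)$ of all orders along $\cE_a$ span at most $K(k)$ dimensions. A linear relation among finitely many $Z_g$ that holds for all these derivatives holds on the whole of $p+\cE_a$, by analyticity. The proposition follows.
\end{proof}

\section{Proofs of the remaining results}

\begin{proof}[Proof of Theorem \ref{main}]
Write $K=K(k)$. For positive integers $n$ and $\tau$, take $t_j=j/n$. By Propositions \ref{rank} and \ref{flat}, we can choose $a$ with $\tau<na_j<\tau+1/n$ for which $\cE_a$ exists. For $x\in C[0,1]$, let $\varPi^{n,\tau}(x)$ be the average of $\varPi(X)$ with weights proportional to
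\[
\exp\Big[-\sum_ja_j\{X(t_j)-x(t_j)\}^2\Big].
\]
This measure is proportional to $Z(p(x),a)$, where $p(x)_j=2a_jx(t_j)$. The subspace $\cE^{n,\tau}=\{v\in C[0,1]:p(v)\in\cE_a\}$ has codimension at most $k$. For every $x$, any $K+1$ values of $\varPi^{n,\tau}$ on $x+\cE^{n,\tau}$ are linearly dependent.

Fix a nonprincipal ultrafilter. Given subspaces $\cE^m$ of codimension at most $k$, define $\lim\cE^m$ to be the set of limits along it of bounded sequences $v_m\in\cE^m$ that lie in a common finite-dimensional space. This set is a subspace. It contains a unit vector of every $(k+1)$-dimensional space, by compactness, so its codimension is at most $k$. Put $\cE^\tau=\lim_n\cE^{n,\tau}$ and $\cE=\lim_\tau\cE^\tau$.

Let $\varPi^\tau(x)$ be the average of $\varPi(X)$ with weights proportional to $\exp(-\tau\|X-x\|^2)$. If $x_n\to x$ uniformly, then $\varPi^{n,\tau}(x_n)\to\varPi^\tau(x)$ weakly, by convergence of Riemann sums and dominated convergence.

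Next let $x_\tau\to x\in H_X$. Once $\|x_\tau-x\|<\delta$, the normalized weight of the event $\{\|X-x\|>4\delta\}$ is at most
\[
e^{-9\tau\delta^2}\big/\big\{e^{-4\tau\delta^2}P(\|X-x\|<\delta)\big\},
\]
which tends to zero. So $\varPi^\tau(x_\tau)\to\varPi(x)$ by Assumption \ref{a_curve}.

Linear dependence is the vanishing of minors, and it survives both limits. Hence any $K+1$ values of $\varPi$ on $(x+\cE)\cap H_X$ are linearly dependent. Any linear $\ell$ with kernel $\cE$ satisfies (\ref{fibres}). Under Assumption \ref{a_resp}, $\varPi$ takes at most $K$ values on the convex set $(x+\cE)\cap H_X$. Being continuous, it is constant there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gauss}]
The lower bounds follow from Theorem \ref{main}. If $\dl=k<\infty$, use (\ref{index}). Given $W_t$, the indices are normal, with a mean $m_t(W_t)$ that is affine in $W_t$ and a covariance $C_t$ that depends only on $t$. The conditional law of $Y$ is $\int h(z)\,N(dz;m_t(W_t),C_t)$. So $m_t(W_t)$ is sufficient for fixed $t$, and $(m_T(W),C_T)$ satisfies (\ref{observed}).
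\end{proof}

\begin{proof}[Proof of Theorem \ref{heavy}]
Suppose that $\{N:d_N\le k\}$ is not thin, and use the notation of Appendix A. By Lemma \ref{span}, $\cV=\cV'=C(\real)$. All power sums of $X_0(t),\dots,X_{k+1}(t)$ are then $\cS$-measurable, and so are the continuous curves formed by their order statistics. The event $O$ that no two of the $X_l$ meet therefore belongs to $\cS$.

On $O$, the $X_l$ are a permutation of those curves. The product $GU$ is symmetric in the $X_l$, so $GU1_O$ is $\cS$-measurable. Take $s_j=0$ and $u_j(u)=u^j$. Then $U$ is a Vandermonde determinant, and it is nonzero on $O$. Applying (\ref{replica}) with $B$ a truncation of $\operatorname{sign}(GU)1_O$ gives $G=0$ almost surely on $O$.

By continuity and full support, $\varPi(x_0),\dots,\varPi(x_{k+1})$ are linearly dependent whenever $x_0<\dots<x_{k+1}$ pointwise. By Assumption \ref{a_resp}, $\varPi$ takes finitely many values on the segment between any $x<x'$, so it is constant there. Any two curves have a common strict upper bound. Hence $\varPi$ is constant.
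\end{proof}

\begin{proof}[Proof of Theorem \ref{vector}]
We may assume $\dl\ge1$. Put $k=\dl-1$, and define $Z$ by (\ref{Z}) with the coordinates of $X$ in place of the $X(t_j)$. Suppose that (\ref{rk}) held. Applying Proposition \ref{flat} with $\tau<a_j<\tau+1$ and letting $\tau\to\infty$, as in the proof of Theorem \ref{main}, would give $\dl\le k$.

So some minor of order $k+2$ of $Z$ and its first $p$-derivatives is a nonzero analytic function on $\Theta$. For almost every $a$ it is not identically zero in $p$. With $a_j=1/(2\sigma_j^2)$ and $p_j=w_j/\sigma_j^2$, we have $E\{g(Y)\mid W=w\}=Z_g/Z_1$. For finitely many suitable $g$, these ratios have a Jacobian of rank at least $k+1$ at some point. Lemma \ref{lip} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{generic}]
Fix $N$ and a list $D$ with distinct times. Put $B_0=L_D(X)$ and $B_j=\p_{w_j}L_D(X)$ for $1\le j\le N$. These variables are linearly independent, because $\lambda'$ is not constant and $X$ has full support. Consider the continuous polynomial
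\[
J(f)=\det\big(E\{f(X)^{i+1}B_j\}\big)_{i,j=0}^N .
\]
There are disjoint Borel sets $A_0,\dots,A_N$ with $\det(E\{1_{A_l}(X)B_j\})\ne0$. By Vandermonde's formula, $J\ne0$ at $f=\sum_l(l+1)1_{A_l}$. Approximating this function boundedly in probability, we find a bounded Lipschitz $f$ with $J(f)\ne0$. Hence $\{J\ne0\}$ is open and dense.

If $J(f)\ne0$, the compactly supported signed measures $E\{B_j\delta_{f(X)}\}$ are linearly independent. They remain so after convolution with the law of $e$, since their Fourier transforms are entire and that of $e$ is nonzero near the origin. Thus the vectors (\ref{vectors}) with $k=N-1$ are independent, and $d_N=N$. Intersect over $N$.
\end{proof}

\end{document}
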